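# Individual Treatment Effects under Hidden Confounding: Exact Inference and Sharp Limits from Second Opinions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity analysis of individual treatment effects (ITEs) rests on a confounding strength $\Gamma$ that the data cannot bound, and its finite-sample guarantees need a known propensity score. We show that both requirements can be removed when the treatment decision can be repeated, and we determine how many repetitions this takes. A *second opinion* is the decision another reviewer would have made for the same unit. It is recorded but not acted on. We assume that second opinions are exchangeable with the actual decision.

If every unit can receive either treatment, collecting opinions until each treatment has been chosen twice turns the study into a stratified randomized experiment with known probabilities. A one-sided version of this rule gives counterfactual prediction sets for treated units with finite-sample coverage under hidden confounding of any strength. Calibration needs no propensity model and costs at most one opinion per study unit on average.

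With a fixed number $k$ of opinions per unit, the parameter $\Gamma$ of the marginal sensitivity model is effectively replaced by $\Gamma_k$, where $\frac{\Gamma_k-1}{\Gamma_k+1}=\rho^k\frac{\Gamma-1}{\Gamma+1}$ for an explicit $\rho<1$. This cannot be improved in the worst case. Finally, take $n$ units from a balanced model without covariates, with $\Gamma\ge2$. With one adaptively allocated opinion per unit on average, consistent calibration is possible if and only if $\Gamma=o(n)$. With $k$ opinions on every unit, it is possible if and only if $\Gamma=o(\min\{k^2,\,k\log(1+n/k)\})$.

## 1 Introduction

To decide whether a treatment helped a particular unit, one must predict what would have happened to that unit without it. Lei and Candès (2021) built prediction intervals for this counterfactual under strong ignorability. Jin, Ren and Candès (2023) allowed unmeasured confounding of a hypothesized strength $\Gamma$. For each unit they report a $\Gamma$-value, the strength at which the evidence for an effect disappears.

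This leaves two difficulties. The analyst does not know $\Gamma$, so a $\Gamma$-value of 2 may or may not be reassuring. Also, coverage is guaranteed at the nominal level only for a known propensity score, which is rare in observational studies. Jin, Ren and Candès close by asking whether some additional information could calibrate $\Gamma$, and suggest a small experiment.

### 1.1 Second opinions

We study information that requires no intervention. A confounder hidden from the statistician is often visible to whoever chose the treatment. A physician reads the scans and notes, and a judge reads the case file. We can show the same material to another decision maker and record what they would have done.

The opinions reveal nothing about outcomes, and a few of them estimate the unit's true treatment probability very poorly. Nevertheless, the right stopping rule removes the confounding exactly. When the number of opinions is fixed in advance, each one removes a definite share of it, which we compute. For example, with propensity score $1/2$, three opinions reduce $\Gamma=9$ to $1.22$.

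### 1.2 Problem setup

A unit has covariates $X$, an unobserved confounder $U$, and real potential outcomes $Y(0),Y(1)$. Write $Z=(X,U,Y(0),Y(1))$. We observe $X$, the treatment $T\in\{0,1\}$ and $Y=Y(T)$. We may also request opinions $O_1,O_2,\ldots\in\{0,1\}$. Units are i.i.d., and $\pi_t=\mathbb P(T=t)>0$ for $t=0,1$.

**Assumption 1 (Exchangeable decisions).** Given $Z$, the decisions $T,O_1,O_2,\ldots$ are i.i.d. Bernoulli with an unknown probability $p=p(X,U)$.

By de Finetti's theorem, such a $U$ exists exactly when permuting the decisions leaves their joint law with $(X,Y(0),Y(1))$ unchanged. The assumption holds by design under three conditions:

- The original decision maker and the reviewers are drawn independently from one pool.
- They see the same material, which includes neither the outcome nor each other's decisions.
- Decision makers affect the outcome only through $T$.

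The dependence of $p$ on the potential outcomes is unrestricted.

We focus on treated units, for which $Y(0)$ is missing. Let $Q$ be the law of $(X,Y(0))$ given $T=1$. Results for control units follow by exchanging the labels.

### 1.3 Sensitivity models

Let $e(x)=\mathbb P(T=1\mid X=x)\in(0,1)$. The marginal sensitivity model of Tan (2006) with parameter $\Gamma$ states that
$$a(X)\le p\le b(X),\qquad a=\frac{e}{e+\Gamma(1-e)},\quad b=\frac{\Gamma e}{\Gamma e+1-e}.\tag{1}$$
We use (1) only when the number of opinions is fixed and for minimax comparisons.

Reviewers may miss something that the original decision maker saw. A second model allows for this.

**Assumption 2 ($\kappa$-discrepancy).** Given $Z$, the decisions are independent, $O_j\sim\mathrm{Bernoulli}(p)$, and $T\sim\mathrm{Bernoulli}(p^*)$. Here $p^*=\lambda p/(1-p+\lambda p)$ for some $\lambda=\lambda(X,U)\in[1/\kappa,\kappa]$.

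Assumption 1 is the case $\kappa=1$. If reviewers see only $X$ and have $p=e(X)$, then Assumption 2 is the marginal sensitivity model with parameter $\kappa$.

### 1.4 Prediction intervals for counterfactuals

Under Assumption 1 alone, we construct a set $\hat C$ for a treated test unit such that
$$\mathbb P\big(Y_{n+1}(0)\in\hat C\big)\ge1-\alpha.$$
No bound on confounding is needed, and there is no error term for an estimated propensity score. This procedure uses opinions on the test unit. A second procedure needs opinions only on the controls, and its coverage holds conditionally on the data with high probability.

We then ask what is lost when the number of opinions cannot adapt to the unit. Theorem 4 gives the exact worst-case answer with infinite data, and Theorem 6 gives a finite-sample answer.

### 1.5 Related work

Conformal sensitivity analysis is due to Jin, Ren and Candès (2023) and Yin et al. (2024), building on Tibshirani et al. (2019). Dorn and Guo (2023) and Masten, Poirier and Ren (2025) give sharp bounds under (1). Experiments have been used to bound $\Gamma$ from below (De Bartolomeis et al., 2024) and to calibrate counterfactual intervals (Chen et al., 2024). Lee, Dobriban and Tchetgen Tchetgen (2026) study prediction with instruments.

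Repeated decisions are an old source of causal information. The closest design is that of Korn and Baumrind (1998), who elicit several clinicians' preferences and compare treatments among patients on whom the clinicians disagree. Knaeble, Osting and Tshiaba (2023) use twin discordance to bound confounding. Chernozhukov et al. (2013) bound effects in panels where some units never change treatment. Second opinions are also proxies in the sense of Miao, Geng and Tchetgen Tchetgen (2018), with a known law given $p$. Lee and Weidner (2021) obtain polynomial bounds of increasing order by pooling units with equal covariates, which is the closest precedent for Section 3.

Several of our tools are borrowed.

- Inverse binomial sampling, and conditioning on where a stopped walk ends, go back to Haldane (1945) and Girshick, Mosteller and Savage (1946).
- Politz and Simmons (1949) weight by repeated trials, and Neu and Bartók (2016) use geometric waiting times as importance weights.
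- The extremal function in Section 3 is a classical Chebyshev–Markov rational function (Achieser, 1956).
- Section 5 adapts the polynomial approximation and moment matching of Wu and Yang (2019). See also Vinayak et al. (2019) for binomial mixtures.

Our contributions are the exact reduction of a confounded study to a randomized one, the contraction law for $\Gamma$, and the minimax comparison of designs. To our knowledge these are new.

### 1.6 Outline of the paper

Section 2 develops the stopping rules and the conformal procedure. Section 3 treats a fixed number of opinions, and Section 4 gives training-conditional guarantees. Section 5 establishes the minimax limits. Section 6 returns to ITEs. Proofs are in the Appendix.

## 2 Weighted conformal inference with second opinions

### 2.1 Warm up: a randomized experiment without intervention

**Theorem 1.** Suppose Assumption 1 holds and $0<p<1$ almost surely. Read the decisions $T,O_1,O_2,\ldots$ until each of the values 0 and 1 has appeared twice. Let $N\ge4$ be the number of decisions read and $J$ the last one. Then $N<\infty$ almost surely, and
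$$\mathbb P(T=J\mid Z,N,J)=\frac1{N-1}.$$

Given the strata $(N_i,J_i)$ and all potential outcomes, the treatments are therefore independent with known probabilities in $(0,1)$. Randomization tests are exact, and the Horvitz–Thompson estimator is unbiased for the sample average effect. No unit is discarded, so the target population is unchanged.

For treated units a cheaper rule is enough. Define
$$G=\text{the number of ones before the second zero in }T,O_1,O_2,\ldots,$$
with $G=\infty$ if there is no second zero. For a control unit, this means asking until one reviewer agrees with the original decision.

**Lemma 2.** Under Assumption 2, for every measurable $f\ge0$,
$$\mathbb E\big[T\,1\{G<\infty\}f(Z,G)\big]=\mathbb E\big[(1-T)\,\lambda G\,f(Z,G)\big].$$

When $\kappa=1$, the treated units with finite $G$ differ from the controls by a shift in one observed variable, and the likelihood ratio is proportional to $G$.

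### 2.2 The procedure

Fix a measurable score $V(x,y)$, possibly trained on separate data. Let $\mathcal I_0$ index the $n_0$ controls among the $n$ study units, and set $V_i=V(X_i,Y_i)$.

> **Algorithm 1 (the marginal procedure).** Input: $\alpha\in(0,1)$, $\kappa\ge1$, and a treated test unit $n+1$.
>
> 1. Obtain $G_i$ for each $i\in\mathcal I_0$.
> 2. Obtain $G_{n+1}$. Stop and return $\mathbb R$ as soon as its running value exceeds $\alpha\sum_{\mathcal I_0}G_i/\{(1-\alpha)\kappa^2\}$.
> 3. Compute
> $$S_+(y)=G_{n+1}+\sum_{\mathcal I_0}G_i1\{V_i\ge V(X_{n+1},y)\},\qquad S_-(y)=\sum_{\mathcal I_0}G_i1\{V_i<V(X_{n+1},y)\}.$$
>
> Output: $\hat C=\{y:(1-\alpha)\kappa^2S_+(y)>\alpha S_-(y)\}$.

Early stopping does not change the output, and it ensures termination. Step 3 is the robust conformal rule of Jin, Ren and Candès with covariate $(X,G)$ and known bounds $G/\kappa$ and $\kappa G$.

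### 2.3 Theoretical guarantee

**Theorem 3.** Suppose Assumption 2 holds, and the test unit is drawn independently from the treated population.

(i) Conditionally on $n_0$, we have $\mathbb P(Y_{n+1}(0)\in\hat C)\ge1-\alpha$.

(ii) Step 1 uses at most $\kappa n$ opinions in expectation.

(iii) Suppose also that $\kappa=1$, that $p<1$ almost surely, and that $V(X,Y(0))$ has no atoms. Then, conditionally on $n_0$,
$$\mathbb P(Y_{n+1}(0)\in\hat C)\le1-\alpha+\frac{\pi_0}{\pi_1}\cdot\frac{\mathbb E\max(G'_1,\ldots,G'_{n_0+1})}{n_0+1},$$
where the $G_i'$ are i.i.d. copies of $G$ given $T=0$. The last term tends to zero as $n_0\to\infty$. If $p\le b<1$, the expected maximum is at most $\{1+\log(n_0+1)\}/(1-b)$.

The cost in (ii) does not depend on the confounding. A control with $p$ near one needs about $1/(1-p)$ opinions, but such a unit is a control only with probability $1-p$.

## 3 A fixed number of opinions under the sensitivity model

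Suppose now that each unit has $k$ opinions, and let $M=O_1+\cdots+O_k$. This setting also covers a cap of $k$ opinions. It includes $k$ siblings or earlier visits too, provided their treatments satisfy Assumption 1.

Fix $\Gamma>1$. With $a=a(x)$ and $b=b(x)$ from (1), define $\rho(x)$ and $\Gamma_k(x)$ by
$$\rho=\frac{\sqrt{1-a}-\sqrt{1-b}}{\sqrt{1-a}+\sqrt{1-b}},\qquad \frac{\Gamma_k-1}{\Gamma_k+1}=\rho^k\,\frac{\Gamma-1}{\Gamma+1}.\tag{2}$$

**Theorem 4.** Let $k\ge0$, and consider populations that satisfy Assumption 1 and (1).

(i) There is an explicit function $\omega_x:\{0,\ldots,k\}\to\mathbb R$, depending only on $(e(x),\Gamma,k)$, such that
$$p\le(1-p)\,\mathbb E\,\omega_x(\mathrm{Bin}(k,p))\le\Gamma_k(x)^2\,p\qquad\text{for all }p\in[a(x),b(x)].$$

(ii) If two such populations generate the same law of $(X,T,Y,O_1,\ldots,O_k)$, their counterfactual laws satisfy $Q(\cdot\mid x)\le\Gamma_k(x)^2\,Q'(\cdot\mid x)$ for almost every $x$.

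(iii) For every $e\in(0,1)$, there are two such populations without covariates, with propensity score $e$ and the same observed law, and an event $A$ with $Q(A)=\Gamma_k^2\,Q'(A)>0$.

With no opinions, two compatible counterfactual laws can differ by a factor $\Gamma^2$. With $k$ opinions, the largest possible factor is exactly $\Gamma_k^2$. Since $\Gamma_k>1$, no design with a bounded number of opinions per unit identifies $Q$ throughout the model.

For $e=1/2$ we have $\rho=(\sqrt\Gamma-1)/(\sqrt\Gamma+1)$, which gives the following values.

| $\Gamma$ | $\Gamma_1$ | $\Gamma_2$ | $\Gamma_3$ | $\Gamma_5$ |
|---|---|---|---|---|
| 2 | 1.12 | 1.02 | 1.00 | 1.00 |
| 4 | 1.50 | 1.14 | 1.05 | 1.00 |
| 9 | 2.33 | 1.50 | 1.22 | 1.05 |
| 25 | 4.20 | 2.39 | 1.75 | 1.28 |
| 100 | 9.10 | 4.82 | 3.32 | 2.12 |

For large $\Gamma$, we have $\rho^k\approx\exp(-2k/\sqrt\Gamma)$. Thus $k$ opinions offset confounding of order $k^2$, whereas simply truncating $G$ at $k$ offsets only order $k$.

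The optimal weights can be negative. For $e=1/2$, $\Gamma=4$ and $k=1$, they are $\omega(0)=-1$ and $\omega(1)=21/4$.

## 4 PAC-type inference

The next procedure needs no opinions on the test unit. It follows the confidence-bound approach of Bates et al. (2021) and Jin, Ren and Candès (2023). We consider two choices of weight $W_i$ for the controls.

- **(a) Capped waiting times.** Fix an integer $K\ge1$. Set $W_i=\min(G_i,K)$, $\bar w=K$, and
$$\xi_i(t)=(1-\alpha)T_i-(1-T_i)W_i1\{V_i\le t\}.$$
- **(b) A fixed number of opinions.** Assume (1) with $e$ known. Set $W_i=\omega_{X_i}(M_i)$, assume a known bound $\bar w\ge1$ on $|W_i|$, and set
$$\xi_i(t)=(1-T_i)W_i1\{V_i>t\}-\alpha T_i.$$

> **Algorithm 2 (the PAC procedure).** Input: $\alpha,\delta\in(0,1)$.
>
> 1. Set $\hat H(t)=n^{-1}\sum_{i=1}^n\xi_i(t)$ and $\tau_n=\bar w\sqrt{2\log(1/\delta)/n}$.
> 2. Set $\hat v=\inf\{t:\hat H(s)+\tau_n\le0\text{ for all }s\ge t\}$, with $\inf\emptyset=\infty$.
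>
> Output: $\hat C(x)=\{y:V(x,y)\le\hat v\}$.

**Theorem 5.** Under Assumption 1, in both cases, $Q(V>\hat v)\le\alpha$ with probability at least $1-\delta$. If $V$ has no atoms under $Q$, then also
$$Q(V>\hat v)\ge\begin{cases}\alpha-\mathbb E[p^{K+1}]/\pi_1-\zeta_n&\text{in case (a)},\\ \alpha/\sup_x\Gamma_k(x)^2-\zeta_n&\text{in case (b)},\end{cases}$$
where $\zeta_n\ge0$ and $\mathbb E\zeta_n\le(5\bar w/\sqrt n+\tau_n)/\pi_1$.

Case (a) is valid without any bound on confounding and uses at most $n$ opinions in expectation. For atomless scores, its coverage converges to $1-\alpha$ whenever $p<1$ almost surely, $K\to\infty$ and $K=o(\sqrt n)$.

## 5 Sharpness

Theorem 4 ignores sampling error, and large weights may make it unattainable at a given $n$. We now determine what any method can achieve.

Let $\mathcal P(\Gamma)$ consist of the populations without covariates that satisfy Assumption 1 and (1) with $e=1/2$, and for which the distribution function $F$ of $Y(0)$ given $T=1$ is continuous. We measure an upper prediction bound $\hat v$ by its worst-case calibration error,
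$$\sup_{\mathcal P(\Gamma)}\mathbb E\,|F(\hat v)-(1-\alpha)|.$$

An *adaptive design* sees all $n$ pairs $(T_i,Y_i)$. It then chooses, one opinion at a time, which unit to review and when to stop. Let $R_{\rm ad}(n,B,\Gamma)$ be the infimum of the error over all bounds $\hat v$ and all adaptive designs that use at most $B$ opinions in expectation. Let $R_k(n,\Gamma)$ be the infimum when every unit has $k$ opinions.

**Theorem 6.** There are constants $c,C>0$, depending only on $\alpha$, such that the following hold for all integers $n,k,B\ge1$ and all $\Gamma\ge2$.

(i) For adaptive designs,
$$c\min\Big\{1,\sqrt{\tfrac{\Gamma}{\min(n,B)}}\Big\}\le R_{\rm ad}(n,B,\Gamma)\le C\min\Big\{1,\sqrt{\tfrac{\Gamma}{\min(n,B)}}\Big\}.$$
The upper bound is attained by the weights $G_i$ on $\min(n,B)$ units.

(ii) For fixed designs, $c\,e^{-C\Lambda}\le R_k(n,\Gamma)\le C\,e^{-c\Lambda}$, where
$$\Lambda=\min\Bigg\{\sqrt{\frac{k\min\{k,\log(1+n/k)\}}{\Gamma}},\ \log\Big(1+\frac n\Gamma\Big)\Bigg\}.$$

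The lower bound of order $\min\{1,\sqrt{\Gamma/n}\}$ holds even if every $p_i$ is revealed. So one adaptive opinion per unit is as good, up to a constant, as knowing each unit's true treatment probability.

Since $k\log(1+n/k)\le n$, part (ii) shows that along any sequence,
$$R_k(n,\Gamma)\to0\quad\Longleftrightarrow\quad\Gamma=o\big(\min\{k^2,\ k\log(1+n/k)\}\big).$$
The quadratic gain of Theorem 4 is therefore usable up to $k$ of order $\log n$, and no further.

Finally, $k\log(1+n/k)\le\sqrt{nk}$, and the two sides have the same order at $n=k$. Given $B$ opinions and enough units, the best fixed design tolerates $\Gamma=o(\sqrt B)$, while the stopping rule tolerates $\Gamma=o(B)$.

## 6 Sensitivity analysis of ITEs

For a treated unit, $Y_{n+1}(1)-\hat C$ is a prediction set for the ITE with the same coverage as $\hat C$. To test for a positive effect, take $V$ nondecreasing in $y$. Inverting Algorithm 1 in $\kappa$ gives
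$$\hat\kappa=\sqrt{\frac{\alpha\,S_-(Y_{n+1}(1))}{(1-\alpha)\,S_+(Y_{n+1}(1))}},$$
where $G_{n+1}$ is taken without early stopping and $\hat\kappa=0$ if $G_{n+1}=\infty$.

**Proposition 7.** If Assumption 2 holds with parameter $\kappa$, then for a treated test unit,
$$\mathbb P\big(Y_{n+1}(1)\le Y_{n+1}(0),\ \hat\kappa\ge\kappa\big)\le\alpha.$$

The statistic $\hat\kappa$ plays the role of the $\Gamma$-value, but it concerns only the discrepancy between the actual decision and the reviewers. Under Assumption 1, declaring a benefit whenever $\hat\kappa\ge1$ controls this error probability, however strong the hidden confounder is. If reviewers see only $X$ and have $p=e(X)$, we recover sensitivity analysis under the marginal model, now with finite-sample validity when $e$ is unknown.

## 7 Discussion

Second opinions replace an assumption about what was measured with an assumption about who decides. The latter can be arranged by design, but it is a real requirement. It can fail when treatment depends on a patient's private preferences, and then $\kappa>1$ is needed. If all reviewers always agree, our sets are valid but uninformative. Nothing here bounds $\Gamma$ from the original data alone.

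Three questions remain. Theorem 4 is sharp in the worst case over observed laws, and a particular law may permit tighter bounds. Theorem 6(ii) leaves the constant in the exponent undetermined. The results are also theoretical, and we have not tested the design with real reviewers.

## References

Achieser, N. I. (1956). *Theory of Approximation*. Ungar.

Bates, S., Angelopoulos, A., Lei, L., Malik, J. and Jordan, M. I. (2021). Distribution-free, risk-controlling prediction sets. *J. ACM* 68.

Chen, Z., Guo, R., Ton, J.-F. and Liu, Y. (2024). Conformal counterfactual inference under hidden confounding. arXiv:2405.12387.

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

De Bartolomeis, P., Abad, J., Donhauser, K. and Yang, F. (2024). Hidden yet quantifiable: a lower bound for confounding strength using randomized trials. *AISTATS*.

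Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA* 118.

Girshick, M. A., Mosteller, F. and Savage, L. J. (1946). Unbiased estimates for certain binomial sampling problems with applications. *Ann. Math. Statist.* 17.

Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* 33.

Jin, Y., Ren, Z. and Candès, E. J. (2023). Sensitivity analysis of individual treatment effects: a robust conformal inference approach. *PNAS* 120. arXiv:2111.12161.

Knaeble, B., Osting, B. and Tshiaba, P. (2023). Observational causality testing. arXiv:2309.02621.

Korn, E. L. and Baumrind, S. (1998). Clinician preferences and the estimation of causal treatment differences. *Statist. Sci.* 13.

Lee, S. and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.

Lee, Y., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Distribution-free predictive inference with instrumental variables. arXiv:2610.35605.

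Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *JRSS B* 83.

Masten, M. A., Poirier, A. and Ren, M. (2025). A general approach to relaxing unconfoundedness. arXiv:2501.15400.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

Neu, G. and Bartók, G. (2016). Importance weighting without importance weights. *JMLR* 17.

Politz, A. and Simmons, W. (1949). An attempt to get the "not at homes" into the sample without callbacks. *JASA* 44.

Tan, Z. (2006). A distributional approach for causal inference using propensity scores. *JASA* 101.

Tibshirani, R. J., Barber, R. F., Candès, E. J. and Ramdas, A. (2019). Conformal prediction under covariate shift. *NeurIPS*.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

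Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.

Yin, M., Shi, C., Wang, Y. and Blei, D. M. (2024). Conformal sensitivity analysis for individual treatment effects. *JASA* 119.

## Appendix: Technical proofs

### A.1 Proofs of Theorem 1 and Lemma 2

*Theorem 1.* Since $0<p<1$, both values occur infinitely often, so $N<\infty$. For $\nu\ge4$, the event $\{N=\nu,J=j\}$ says that decision number $\nu$ equals $j$ and exactly one earlier decision does. It consists of $\nu-1$ strings, which are equally likely given $Z$. Exactly one of them starts with $j$. ∎

*Lemma 2.* If $p=0$, then $T=G=0$. If $p=1$, then $T=1$ and $G=\infty$. Neither case contributes to either side. For $0<p<1$ and $g\ge0$,
$$\mathbb P(T=0,G=g\mid Z)=(1-p^*)\,p^g(1-p),\qquad \mathbb P(T=1,G=g\mid Z)=p^*\,g\,p^{g-1}(1-p)^2.$$
The factor $g$ counts the positions of the first zero among the first $g$ opinions. The second probability is $\lambda g$ times the first. Multiply by $f(Z,g)$, sum over $g$, and take expectations. ∎

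### A.2 Proofs of Theorem 3 and Proposition 7

*Part (i).* If $G_{n+1}=\infty$, then $\hat C=\mathbb R$. We may therefore assume this has probability less than one, and condition on its complement. Relabel the controls $1,\ldots,n_0$ and the test unit $m=n_0+1$.

The controls' pairs $(Z_i,G_i)$ are i.i.d. from $\mathbb P_0=\mathbb P(\cdot\mid T=0)$. By Lemma 2, the test pair has density $w/\mathbb E_0w$ with respect to $\mathbb P_0$, where $w=\lambda G$. With $V_i=V(X_i,Y_i(0))$, define
$$\Pi_i=\frac{\sum_{j\le m}w_j1\{V_j\ge V_i\}}{\sum_{j\le m}w_j},$$
and set $\Pi_i=1$ if the denominator vanishes.

For any data, $\sum_iw_i1\{\Pi_i\le\alpha\}\le\alpha\sum_iw_i$. To see this, consider the smallest score among the indices with $\Pi_i\le\alpha$. Changing measure to $m$ i.i.d. draws from $\mathbb P_0$ and using symmetry gives
$$\mathbb P(\Pi_m\le\alpha)=\frac{\mathbb E_0\sum_{i\le m}w_i1\{\Pi_i\le\alpha\}}{m\,\mathbb E_0w}\le\alpha.\tag{3}$$
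Since $\lambda\in[1/\kappa,\kappa]$, we have $\Pi_m\le\kappa^2S_+/(\kappa^2S_++S_-)$, with $S_\pm$ evaluated at $Y_m(0)$. Miscoverage therefore implies $\Pi_m\le\alpha$.

*Part (ii).* A control uses $G+1$ opinions. The expected cost per unit is
$$\mathbb E\Big[\frac{1-p^*}{1-p}1\{p<1\}\Big]\le\mathbb E\Big[\frac1{1-p+\lambda p}\Big]\le\kappa.$$

*Part (iii).* Now $w=G$, $\mathbb E_0G=\pi_1/\pi_0$, and miscoverage is exactly the event $\Pi_m\le\alpha$. There are no ties, so
$$\sum_iG_i1\{\Pi_i\le\alpha\}\ge\alpha\sum_iG_i-\max_iG_i.$$
Substituting this into (3) gives the bound. The expected maximum of $m$ i.i.d. integrable variables is $o(m)$.

If $p\le b$, then $\mathbb P_0(G\ge g)\le b^g$. Hence $G$ is stochastically dominated by an exponential variable with mean $1/\log(1/b)\le1/(1-b)$. The maximum of $m$ standard exponentials has mean at most $1+\log m$. ∎

*Proposition 7.* The function $S_+$ is nonincreasing and $S_-$ is nondecreasing. If $Y(1)\le Y(0)$ and $\hat\kappa\ge\kappa$, then $(1-\alpha)\kappa^2S_+(Y(0))\le\alpha S_-(Y(0))$. Thus $Y(0)\notin\hat C$, and Theorem 3(i) applies. ∎

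### A.3 Proof of Theorem 4

Let $C_j$ be the Chebyshev polynomial of degree $j$, so that $C_j((z+z^{-1})/2)=(z^j+z^{-j})/2$.

**Lemma 8.** Fix $0<a<b<1$ and an integer $d\ge0$. Define $\rho$ as in (2), and let
$$\sigma=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad\beta=\rho^d\frac{\rho+\sigma}{1+\rho\sigma},\qquad\varepsilon=\frac{2\beta}{1+\beta^2}.$$

(a) There is a polynomial $r$ of degree at most $d$ such that $|1-(1-p)r(p)/p|\le\varepsilon$ on $[a,b]$.

(b) There are nonnegative measures $\mu_\pm$ on $[a,b]$, of combined mass one, such that
$$\int(1-p)g(p)\,d(\mu_+-\mu_-)=0\quad\text{for every polynomial $g$ of degree at most }d,\tag{4}$$
$$\int p\,d(\mu_+-\mu_-)=\varepsilon\int p\,d(\mu_++\mu_-).\tag{5}$$

*Proof.* Parametrize
$$p=\frac{a+b}2+\frac{b-a}4(z+z^{-1})=\frac{b-a}{4\sigma}\cdot\frac{(z+\sigma)(1+\sigma z)}z.$$
The upper unit semicircle maps onto $[a,b]$, and $z=\rho$ maps to $p=1$. Let $\Phi(z)=z^d(z+\sigma)/(1+\sigma z)$. Then $\Phi(1/z)=1/\Phi(z)$ and $\Phi(\rho)=\beta$.

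We have $p\,\Phi(z)=\frac{b-a}{4\sigma}z^{d-1}(z+\sigma)^2$. Averaging over $z$ and $1/z$ gives
$$p\,\frac{\Phi+\Phi^{-1}}2=\frac{b-a}{4\sigma}\,\Psi(p),\qquad\Psi(p)=\big(C_{d+1}+2\sigma C_d+\sigma^2C_{|d-1|}\big)\Big(\frac{2p-a-b}{b-a}\Big).$$
Set
$$r(p)=\frac{p-\Psi(p)/\Psi(1)}{1-p}.$$
The numerator vanishes at $p=1$, so $r$ is a polynomial of degree at most $d$. Moreover,
$$\varphi(p):=1-\frac{(1-p)r(p)}p=\frac{\Psi(p)}{p\,\Psi(1)}=\varepsilon\,\frac{\Phi+\Phi^{-1}}2.$$
On the unit circle $|\Phi|=1$, which proves (a).

The function $\Phi$ is a Blaschke product of degree $d+1$ with real coefficients. Along the upper semicircle its argument increases from $0$ to $(d+1)\pi$. Hence there are points $b=p_0>p_1>\cdots>p_{d+1}=a$ with $\varphi(p_j)=(-1)^j\varepsilon$.

Put the signed mass $\{(1-p_j)\prod_{i\ne j}(p_j-p_i)\}^{-1}$ at $p_j$. Its sign is $(-1)^j$. Let $\mu_+$ and $\mu_-$ be the positive and negative parts, scaled to have combined mass one. The integral in (4) is then a multiple of a divided difference of $g$ of order $d+1$, so it vanishes. Taking $g=r$ gives $(1-\varepsilon)\int p\,d\mu_+=(1+\varepsilon)\int p\,d\mu_-$, which is (5). ∎

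*Part (i).* Apply Lemma 8 with $d=k$. We have
$$\frac{(1+\rho)(1+\sigma)}{(1-\rho)(1-\sigma)}=\sqrt{\frac{b(1-a)}{a(1-b)}}=\Gamma.$$
Thus $(\rho+\sigma)/(1+\rho\sigma)=(\Gamma-1)/(\Gamma+1)$. It follows that $\beta=(\Gamma_k-1)/(\Gamma_k+1)$ and $(1+\varepsilon)/(1-\varepsilon)=\Gamma_k^2$. Take $\omega_x(0),\ldots,\omega_x(k)$ to be the coefficients of $r/(1-\varepsilon)$ in the Bernstein basis $\binom kjp^j(1-p)^{k-j}$.

*Part (ii).* Both populations have the same $e$. By (i), for any Borel set $A$,
$$e(x)Q(A\mid x)\le\mathbb E[(1-T)\omega_X(M)1\{Y\in A\}\mid X=x]\le\Gamma_k(x)^2e(x)Q'(A\mid x).$$
The second inequality uses that the middle term is the same in both populations.

*Part (iii).* We construct a pair of populations that will be used again in A.6. Give each unit a hidden label $I\in\{0,1\}$, and set $Y(0)\sim\mathrm{Unif}(I,I+1)$ and $Y(1)=0$.

With probability $\gamma$, draw $(p,I)$ from the law that equals $\mu_+$ on $\{I=1\}$ and $\mu_-$ on $\{I=0\}$. Otherwise the unit is a *filler*, with $I=0$ and
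$$p=\frac{e-\gamma\bar p}{1-\gamma},\qquad\bar p=\int p\,d(\mu_++\mu_-).$$
Then $\mathbb Ep=e$, and the filler's $p$ lies in $[a,b]$ for small $\gamma$. The second population exchanges $\mu_+$ and $\mu_-$.

The law of $p$ is the same in both, so the treated data have the same law. For a control, the probability of any string of $k$ opinions jointly with $T=0$ is $(1-p)$ times a polynomial of degree $k$. By (4), the control data also have the same law. Finally, for $A=\{Y(0)>1\}$,
$$\frac{Q(A)}{Q'(A)}=\frac{\int p\,d\mu_+}{\int p\,d\mu_-}=\frac{1+\varepsilon}{1-\varepsilon}=\Gamma_k^2.\qquad∎$$

### A.4 Proof of Theorem 5

For i.i.d. pairs $(\eta_i,V_i)$, we use the standard inequality
$$\mathbb E\sup_t\Big|\frac1n\sum_i\eta_i1\{V_i\le t\}-\mathbb E[\eta1\{V\le t\}]\Big|\le4\sqrt{\frac{\mathbb E\eta^2}n}.\tag{6}$$
It follows by symmetrizing, sorting the $V_i$, and applying Doob's $L^2$ inequality to the random signs. It also holds with $V_i>t$ in place of $V_i\le t$.

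Let $H(t)=\mathbb E\xi_1(t)$ and $V=V(X,Y(0))$. In case (a), $\mathbb E[(1-T)W\mid Z]=p-p^{K+1}\in[0,p]$. In case (b), this conditional expectation lies in $[p,\Gamma_k(X)^2p]$. In both cases $H$ is nonincreasing and right-continuous, and
$$H(t)\ge\pi_1\{Q(V>t)-\alpha\}.$$

Let $t^*=\inf\{t:H(t)\le0\}\in(-\infty,\infty]$. For fixed $s<t^*$, Hoeffding's inequality gives
$$\mathbb P(\hat v<s)\le\mathbb P(\hat H(s)+\tau_n\le0)\le\delta.$$
Letting $s\uparrow t^*$ gives $\mathbb P(\hat v<t^*)\le\delta$. On the complementary event, $Q(V>\hat v)\le\alpha$.

For the lower bounds, let $\Delta=\sup_t|\hat H(t)-H(t)|$. By (6), $\mathbb E\Delta\le5\bar w/\sqrt n$. For each $t<\hat v$, some $s\ge t$ has $\hat H(s)>-\tau_n$. Hence $H(t)\ge H(s)>-\tau_n-\Delta$. On the other hand,
$$H(t)\le\begin{cases}\pi_1\{Q(V>t)-\alpha\}+\mathbb Ep^{K+1}&\text{in case (a)},\\ \pi_1\{\sup_x\Gamma_k(x)^2\,Q(V>t)-\alpha\}&\text{in case (b)}.\end{cases}$$
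Let $t\uparrow\hat v$ and set $\zeta_n=(\tau_n+\Delta)/\pi_1$. If $\hat v=-\infty$, the lower bounds are trivial. ∎

### A.5 Proof of Theorem 6: upper bounds

Write $q=1-p\in[q_0,1-q_0]$, where $q_0=1/(1+\Gamma)$. Note that $1/(2\Gamma)\le q_0\le\min(1/\Gamma,1/3)$.

For a weight $W$ computed from a control's opinions, define
$$\hat F(t)=\frac2n\sum_i(1-T_i)W_i1\{Y_i\le t\},\qquad\hat v=\inf\{t:\hat F(t)\ge1-\alpha\}.$$
Since $F$ is continuous, $|F(\hat v)-(1-\alpha)|\le\sup_t|\hat F(t)-F(t)|$. Let $h(q)=p-q\,\mathbb E[W\mid p,T=0]$. By (6), the calibration error is at most
$$2\sup_q|h(q)|+8\sqrt{\frac{\sup_q\,q\,\mathbb E[W^2\mid p,T=0]}n}.\tag{7}$$
It is also at most one. Expectations of weights below are conditional on $p$ and $T=0$.

*Part (i).* For $W=G$, we have $h=0$ and $q\,\mathbb EG^2=p(1+p)/q\le2\Gamma$. Use $\min(n,B)$ units. The budget is met by Theorem 3(ii).

*Part (ii).* Put
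$$L=\log(1+n/k),\quad D=\min(k,L),\quad\Lambda_1=\sqrt{kD/\Gamma},\quad\Lambda_2=\log(1+n/\Gamma).$$
Then $\Lambda=\min(\Lambda_1,\Lambda_2)$ and
$$e^{-\Lambda_2/2}\le\min\{1,\sqrt{\Gamma/n}\}\le\sqrt2\,e^{-\Lambda_2/2}.\tag{8}$$

First suppose $k\ge\Gamma D/20$. Take $W=\min(G,k)$. Then $h=p^{k+1}\le e^{-k/(2\Gamma)}$, and $k/\Gamma\ge\Lambda_1/\sqrt{20}$. The claim follows from (7) and (8).

Now suppose $k<\Gamma D/20$, so that $\Lambda\le\Lambda_1<D$. If $D<20$, the trivial bound suffices. Otherwise set
$$m=\lfloor k/2\rfloor,\qquad d=\lfloor D/20\rfloor,\qquad q_1=3d/m.$$
Then $1\le d\le m$, $d\ge D/40$, $m\ge k/3$, and $q_1\ge3D/(20k)>2q_0$. Define
$$P(q)=\theta\,C_d\Big(\frac{q_1+q_0-2q}{q_1-q_0}\Big)=1+\sum_{j=1}^dc_jq^j,\qquad\theta=1\Big/C_d\Big(\frac{q_1+q_0}{q_1-q_0}\Big).$$

Let $M'$ be the number of zeros among $O_{m+1},\ldots,O_{2m}$, and let $(x)_j$ denote the falling factorial. Set
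$$\hat S=-\sum_{j=1}^dc_j\frac{(M')_{j-1}}{(m)_{j-1}},\qquad W=\min(G,m-1)+1\{G\ge m\}\,\hat S.$$
The variable $\hat S$ is unbiased for $(1-P(q))/q$, and it is conditionally independent of $1\{G\ge m\}$. Since $q\,\mathbb E\min(G,m-1)=p-p^m$, we obtain $h(q)=(1-q)^mP(q)$.

*Bias.* On $[q_0,q_1]$, we have $|h|\le\theta$. For $q=yq_1\le1$ with $y\ge1$, use $|C_d(x)|\le(2|x|)^d$ for $|x|\ge1$. This gives $|h(q)|\le\theta(8ye^{-3y})^d\le\theta$. Moreover,
$$\theta\le2\exp\big(-2d\sqrt{q_0/q_1}\big)=2\exp\big(-2\sqrt{dmq_0/3}\big)\le2\exp\big(-2\Lambda_1/\sqrt{720}\big).$$

*Second moment.* All roots of $P$ are positive, so
$$1+\sum_j|c_j|q_1^j=P(-q_1)\le C_d(7)\le14^d.$$
Since $(M')_j/(m)_j\le(M'/m)^j$,
$$|\hat S|\le q_1^{-1}14^d\max\{1,M'/(3d)\}^d\le q_1^{-1}14^de^{M'/3}.$$
Also $\mathbb Ee^{2M'/3}\le\exp\{mq(e^{2/3}-1)\}\le e^{0.95mq}$. Therefore
$$q\,p^m\,\mathbb E\hat S^2\le q_1^{-2}\,196^d\,qe^{-mq/20}\le196^dm,$$
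and so $q\,\mathbb EW^2\le4\Gamma+2\cdot196^dm$.

Finally, $196^d\le e^{0.27L}$ and $m/n\le e^{-L}$. Hence $196^dm/n\le e^{-0.7L}\le e^{-0.7\Lambda}$. Together with (7) and (8), this gives $R_k\le Ce^{-c\Lambda}$. ∎

### A.6 Proof of Theorem 6: lower bounds

**Reduction to two populations.** As in A.3, take $Y(0)\sim\mathrm{Unif}(I,I+1)$ and $Y(1)=0$. Suppose two populations give $\mathbb P(I=1\mid T=1)$ the values $s$ and $s'$. Then
$$|F(t)-F'(t)|=|s-s'|\min(t,2-t)_+.$$
Let $c_\alpha=\min(\alpha,1-\alpha)/2$. If $\min(t,2-t)<c_\alpha$, both losses at $t$ are at least $c_\alpha$. Otherwise their sum is at least $c_\alpha|s-s'|$. Le Cam's argument therefore bounds the minimax error below by
$$\tfrac12c_\alpha|s-s'|\,(1-\mathrm{TV}),\tag{9}$$
where TV is the total variation distance between the laws of all the data.

**The number of units.** Let $p$ equal $q_0$ or $1-q_0$ with equal probability. In the first case set $I=0$. In the second, let $I\sim\mathrm{Bernoulli}(1/2\pm u)$, with $u\le1/4$ and the sign indexing the population. Then $s-s'=2(1-q_0)u\ge u$.

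Even if all $p_i$ are revealed, only controls with $p=1-q_0$ are informative. The Kullback–Leibler divergence is at most $n(q_0/2)\cdot22u^2\le11nu^2/\Gamma$. Take $u=\min\{1,\sqrt{\Gamma/n}\}/5$. Pinsker's inequality and (9) show that every design has error at least
$$c\min\{1,\sqrt{\Gamma/n}\}.\tag{10}$$

**The number of opinions.** From now on, use the pair of populations in A.3 with $\gamma=e=1/2$. The filler has $p=1-\bar p\in[q_0,1-q_0]$, and $s-s'=\int p\,d(\mu_+-\mu_-)$.

For $u\le1$, let $\mu_+$ have mass $(1+u)/(2+u)$ at $q=q_0$. Let $\mu_-$ have mass $1/(2+u)$ at $q=(1+u)q_0$. Then $\int q\,d\mu_+=\int q\,d\mu_-$, and $s-s'=u/(2+u)\ge u/3$.

Reveal which units are fillers. This indicator and $(T,Y)$ have the same joint law in both populations. Given them, opinions on treated units and on fillers also have the same law.

On each remaining control, the opinions are i.i.d., with $q=q_0$ in one population and $q=(1+u)q_0$ in the other. Each such opinion contributes divergence at most $3q_0u^2$. By the chain rule, an adaptive design with expected cost at most $B$ has total divergence at most $3Bu^2/\Gamma$. Taking $u=\min\{1,\sqrt{\Gamma/B}\}/3$ in (9), and combining with (10), proves part (i).

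**Fixed designs.** By (8) and (10), $R_k\ge ce^{-\Lambda_2/2}$. It remains to show $R_k\ge ce^{-C\Lambda_1}$.

For $2q_0\le q_1\le2/3$, apply Lemma 8 with degree $d\ge1$ on the interval $[1-q_1,1-q_0]$. There $\rho=(1-v)/(1+v)$, where $v=\sqrt{q_0/q_1}\le1/\sqrt2$, so $\rho\ge e^{-3v}$. Also $\varepsilon\ge\beta\ge\rho^{d+1}$ and $\bar p\ge1/3$. By (5),
$$s-s'\ge\tfrac13\exp\big(-6d\sqrt{q_0/q_1}\big).\tag{11}$$

*Case 1: $k\le L$.* Take $d=k$ and $q_1=2/3$. The observed laws coincide, as in A.3. The right side of (11) is at least $\frac13e^{-8k/\sqrt\Gamma}=\frac13e^{-8\Lambda_1}$.

*Case 2: $L<k<n$ and $k\le\Gamma L/20$.* Take $d=\lceil2L\rceil\le4L$ and $q_1=d/(20k)$. Then $2q_0\le q_1\le2/3$, and the right side of (11) is at least $\frac13e^{-54\Lambda_1}$.

Only the control data differ between the populations, and the number of zeros is sufficient for a unit's opinions. Expand
$$\binom kjq^j(1-q)^{k-j}=\sum_{l\ge j}(-1)^{l-j}\binom kl\binom ljq^l.$$
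After multiplication by $q$, the terms with $l\le d$ cancel by (4). The total variation distance for one unit is therefore at most
$$\frac12\sum_{l>d}\binom kl2^lq_1^{l+1}\le\frac{q_1}2\sum_{l>d}\Big(\frac e{10}\Big)^l\le\frac{q_1}2e^{-d}.$$
Since $n/k\le e^{d/2}$, the distance for $n$ units is at most $de^{-d/2}/40<1/40$. Now apply (9).

*Case 3: $L<k$, and either $n\le k$ or $k>\Gamma L/20$.* We use $\log(1+y)\le\sqrt y$. If $n\le k$, then $L\ge(n/k)\log2$, so $\Lambda_2\le\sqrt{n/\Gamma}\le2\Lambda_1$. If $n>k$, then $L\ge\log2$ and $k>\Gamma L/20$, so
$$\Lambda_2\le L+\log(1+k/\Gamma)\le L+\sqrt{k/\Gamma}\le6\Lambda_1.$$
In either event, $R_k\ge ce^{-\Lambda_2/2}\ge ce^{-3\Lambda_1}$.

The three cases are exhaustive, which proves part (ii). ∎
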